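\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{condition}{Condition}
\newcommand{\E}{\mathbb E}
\newcommand{\Bern}{\mathrm{Bern}}

\title{Optimal estimation and computational limits for the signed $\beta$-model with dependent edge signs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how accurately node status can be estimated in polynomial time in the signed $\beta$-model, when the latent positive and negative edges are dependent and the network may be extremely sparse. If about $s$ of the $n$ nodes carry a latent positive edge, the minimax risk is $s$ up to logarithmic factors. We show that the best risk attainable in polynomial time is instead an explicit functional of the copula of the latent edges. It is attained by an estimator that knows neither the copula nor $s$. The matching lower bound follows from the planted clique conjecture when $s\le\sqrt n$. It extends to all $s$ under the planted dense subgraph conjecture, provided the negative edges have density $n^{-o(1)}$. For the Gaussian copula with correlation $\rho$ there is a sharp transition at $\rho=1/\sqrt2$. Up to this value the minimax rate is attainable in polynomial time at every sparsity level. Beyond it, with a fixed density of negative edges, the best polynomial-time rate is $\min\{s^{2/(3-2\rho^2)},n\}$. The same transition governs the discovery of high-status nodes under false discovery rate control.
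\end{abstract}

\section{Introduction}

The $\beta$-model describes degree heterogeneity in a network through one parameter per node (Chatterjee et al., 2011), or two if the network is directed (Yan et al., 2016). Many directed networks also record whether an edge is positive or negative, and status theory explains this sign by the relative standing of the two nodes (Leskovec et al., 2010). Zhang and Wang (2022) joined these ideas in the signed $\beta$-model, where each observed edge is the difference of a latent positive edge and a latent negative edge. Its log-likelihood need not be concave, but they showed that a one-step estimator is both easy to compute and asymptotically efficient.

Their analysis requires the two latent edges to be independent and the network to be nearly dense, and they left both restrictions as open problems. The underlying question is whether an optimal estimator can still be computed without them. We show that the answer depends on the strength of the dependence, and we identify the rate that computation allows.

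The mechanism is cancellation. When both latent edges are present, no edge is seen. A group of high-status nodes therefore leaves two traces: a few positive edges, which point directly at some of its members, and a slight shortage of negative edges, which is spread over the whole group. Positive dependence moves information from the first trace to the second. The second can be read quickly only after enough members are known, so the rare positive edges determine the computational rate.

{\bf Contribution.} First, we construct a polynomial-time estimator with risk $\min\{R(s),n\}$ up to logarithmic factors. Here $s$ is the effective number of nodes, and $R(s)$ is given in \eqref{eq:rate}. The estimator adapts to the copula and to $s$, and needs no lower bound on the statuses. Second, we prove a matching computational lower bound, whereas the unrestricted minimax rate is $s$. For the Gaussian copula the two rates separate exactly at correlation $1/\sqrt2$, and every exponent between $s$ and $s^2$ occurs. Third, we obtain the corresponding limits for discovering high-status nodes.

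The computational lower bounds are conditional on conjectures stated in Section 3. Our results concern rates up to factors $n^{o(1)}$, and not asymptotic variances.

{\bf Related works.} Sparse unsigned $\beta$-models are studied by Chen et al. (2021) and Feng et al. (2026), among others. Their log-likelihood is concave and there is no cancellation. The work closest to our lower bound concerns planted submatrices and subgraphs (Ma and Wu, 2015; Hajek et al., 2015; Chen and Xu, 2016; Cai et al., 2017; Brennan et al., 2018). There a $k\times k$ block with $k\le\sqrt n$ is identifiable once its total signal exceeds about $k$, while fast algorithms need about $k^2$. Brennan et al. (2019) proved that such thresholds are universal over a class of distributions with well-behaved likelihood ratios. Our model lies outside that class, because a positive edge cannot occur in the background. This is the source of the intermediate exponents.

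We borrow several tools. The use of planted clique for statistical lower bounds goes back to Berthet and Rigollet (2013), growing a planted set from known members to Alon et al. (1998), and the analysis of submatrix scans to Butucea and Ingster (2013). Lemma \ref{lem:kernel} is a variant of the rejection kernels of Hajek et al. (2015) and Brennan et al. (2018). Two steps are specific to this paper. One shows that a maximal matching of positive edges supplies useful seeds under arbitrary heterogeneity. The other is a reduction that manufactures the revealed members of a planted set without knowing the set.

{\bf Organization of the paper.} Section 2 gives the model and the estimator, and Section 3 the statistical and computational rates. Section 4 treats the discovery of high-status nodes. Section 5 evaluates the rate for two families of copulas, and Section 6 concludes. All proofs are in the Appendix.

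We write $[n]=\{1,\dots,n\}$ and $\Lambda=(\log n)^2$, and take $n$ sufficiently large. The letter $c$ and the symbols $\lesssim$ and $\asymp$ involve absolute positive constants, unless stated otherwise. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability at most $e^{-c\Lambda}$. This property survives polynomially many intersections. The operator norm is $\|\cdot\|$.

\section{Proposed method}

We observe $y_{ij}\in\{-1,0,1\}$ for distinct $i,j\in[n]$. Senders are called rows, and receivers are called columns.

\subsection{Signed $\beta$-model with dependent edge signs}

Let $\sigma(m)=e^m/(1+e^m)$ and $\pi_{ij}=\sigma(\alpha_i+\beta_j)$, where $\alpha_i$ is an out-status and $\beta_j$ an in-status. We assume $y_{ij}=z^+_{ij}-z^-_{ij}$, where the binary pairs $(z^+_{ij},z^-_{ij})$ are independent over $(i,j)$, and
\[
\Pr(z^+_{ij}=1)=\pi_{ij},\qquad \Pr(z^-_{ij}=1)=\kappa(1-\pi_{ij}),\qquad
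\Pr(z^+_{ij}=z^-_{ij}=1)=C\big(\pi_{ij},\kappa(1-\pi_{ij})\big).
\]
The sparsity parameter $\kappa\in(0,1/2]$ is known and the copula $C$ is unknown. Both may depend on $n$. The choice $C(u,v)=uv$ gives the model of Zhang and Wang (2022) with a common sparsity parameter.

The parameter $\theta=(\alpha,\beta)$ ranges over $\Theta=[-\infty,0]^n\times[-\infty,-1]^n$. Up to the usual unidentifiable shift, this only requires $\pi_{ij}\le\bar x:=\sigma(-1)\approx0.27$. We write $\Pi(\theta)=(\pi_{ij})_{i,j\in[n]}$.

Let $(\xi,\xi')$ have distribution function $C$. If $\pi_{ij}=x$, then the probabilities of $y_{ij}=1$ and $y_{ij}=-1$ are
\[
p(x)=\Pr\{\xi\le x,\ \xi'>\kappa(1-x)\},\qquad q(x)=\Pr\{\xi>x,\ \xi'\le\kappa(1-x)\}.
\]
Thus $p$ is nondecreasing, $q$ is nonincreasing, and
\begin{equation}\label{eq:pq}
x-\kappa\le p(x)\le x,\qquad q(x)\le\kappa,\qquad p(x)-q(x)=(1+\kappa)x-\kappa.
\end{equation}
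In particular $p$ and $q$ are $2$-Lipschitz. The upper bounds use one condition.

\begin{condition}\label{cond}
$p(x)/x\le2p(x')/x'$ whenever $0<x\le x'\le\bar x$.
\end{condition}

Since $p(x)/x=1-C(x,\kappa(1-x))/x$, the condition holds if $C(u,v)/u$ is nonincreasing in $u$, a standard form of positive dependence (Nelsen, 2006). It also holds if $C(u,v)\le uv$, since then $p(x)\ge x/2$. These two cases cover all Gaussian and Clayton copulas.

For matrices with entries in $[0,1]$, define the loss
\[
L(\Pi',\Pi)=\sum_{i,j}d(\pi'_{ij},\pi_{ij}),\qquad d(x,x')=\big(\sqrt{\kappa+x}-\sqrt{\kappa+x'}\big)^2,
\]
and put $L(\theta',\theta)=L(\Pi(\theta'),\Pi(\theta))$. This weights each squared error by the variance bound $\operatorname{var}(y_{ij})\le\kappa+\pi_{ij}$. At $\kappa=0$ it is equivalent to the total squared Hellinger loss. Note that $\sqrt L$ is a metric.

Sparsity is measured by the effective number of nodes,
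\[
s(\theta)=\sum_i\min\Big\{1,\sum_j\pi_{ij}\Big\}+\sum_j\min\Big\{1,\sum_i\pi_{ij}\Big\},
\]
which roughly counts the rows and columns that carry a latent positive edge. For $2\le s\le2n$, let $\Theta(s)=\{\theta\in\Theta:s(\theta)\le s\}$, so that $\Theta(2n)=\Theta$. The \emph{core} consists of $S=\{i:\sum_j\pi_{ij}\ge1\}$ and $T=\{j:\sum_i\pi_{ij}\ge1\}$. For $\theta\in\Theta(s)$,
\begin{equation}\label{eq:core}
|S|+|T|\le s,\qquad\sum_{(i,j)\notin S\times T}\pi_{ij}\le s.
\end{equation}

\subsection{Seeded estimation}

Put $Z_{ij}=(y_{ij}+\kappa)/(1+\kappa)$ for $i\ne j$, and $Z_{ii}=0$. By \eqref{eq:pq}, $\E Z_{ij}=\pi_{ij}$ for $i\neq j$, whatever the copula. Let $\tau(t)=\sqrt{\Lambda t\kappa}+2\Lambda$.

{\bf Step 1 (screening).} Select every row with at least $2\tau(0)$ positive edges. Then use fair coins to split the rows into $U_1,U_2$ and the columns into $W_1,W_2$. Find a maximal matching among the positive edges in $U_1\times W_1$. Its rows $I_0$ and columns $J_0$ form the \emph{seed pair}.

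Rank the columns of $W_2$ in two ways: by $\sum_{i\in I_0}Z_{ij}$, and by the number of positive edges received from $U_1$. The \emph{candidate sets} are $J_0$ and all top segments of these two rankings. Select $i\in U_2$ if
\[
\sum_{j\in J}Z_{ij}\ge2\tau(|J|)\quad\text{for some candidate set }J.
\]
Repeat with $U_1$ and $U_2$ exchanged, and let $\widehat I$ contain all selected rows. The same procedure on the transposed data gives a set of columns $\widehat J$.

{\bf Step 2 (denoising).} Group the rows of $\widehat I$ by their total number of positive edges, using the intervals $[0,8\Lambda),[8\Lambda,16\Lambda),[16\Lambda,32\Lambda),\dots$. Group the columns of $\widehat J$ likewise. Replace each resulting block of $Z$ by its singular value decomposition truncated at rank $r=\lceil2\log n\rceil$, and clip the entries to $[0,\bar x]$. With zeros outside $\widehat I\times\widehat J$, this gives a matrix $\Pi^{(1)}$. The same operation with $\widehat I=\widehat J=[n]$ gives $\Pi^{(2)}$.

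Keep $\Pi^{(1)}$ if $L(\Pi^{(1)},\Pi^{(2)})\le\Lambda^4n$, and keep $\Pi^{(2)}$ otherwise. Raise all entries below $n^{-2}$ to $n^{-2}$, and call the result $\widetilde\Pi$.

{\bf Step 3 (projection).} Let $\widetilde m_{ij}=\sigma^{-1}(\widetilde\pi_{ij})$ and
\[
h(x)=\frac{x^2}{\kappa+x},\qquad
F_{ij}(m)=h(\widetilde\pi_{ij})(\widetilde m_{ij}-m)_+^2+\frac{(\sigma(m)-\widetilde\pi_{ij})_+^2}{\kappa+\sigma(m)}.
\]
The estimate $\widehat\theta$ minimizes $\sum_{i,j}F_{ij}(\alpha_i+\beta_j)$, to additive error $1$, over $[-2\log n,0]^n\times[-2\log n,-1]^n$. This is a convex program by Lemma \ref{lem:proj}, so all three steps take polynomial time.

For comparison we define an \emph{exhaustive variant}, which differs only in its seeds. For all sizes $k_1,k_2$, it uses as a seed pair a maximizer of $\sum_{I\times J}Z_{ij}$ over $I\subseteq U_1$ and $J\subseteq W_1$ with $|I|=k_1$ and $|J|=k_2$. It then pools the resulting candidate sets.

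\section{Asymptotic theory}

Without a limit on computation, the dependence does not affect the rate.

\begin{theorem}\label{thm:stat}
For every copula, every $\kappa\in(0,1/2]$ and $2\le s\le2n$,
\[
\inf_{\theta'}\sup_{\theta\in\Theta(s)}\E L(\theta',\theta)\gtrsim s(\log n)^{-2},
\]
where the infimum is over all estimators. Under Condition \ref{cond}, the exhaustive variant has risk $\lesssim s(\log n)^{14}$ uniformly over $\Theta(s)$.
\end{theorem}

The polynomial-time rate is governed by
\begin{equation}\label{eq:rate}
R(s)=\max\Big\{s,\ \max_{0<x\le\bar x}\min\Big(s^2h(x),\frac1{p(x)}\Big)\Big\},
\end{equation}
with $1/0=\infty$. To interpret this, consider an $s\times s$ block on which $\pi_{ij}=x$. Missing the block costs about $s^2h(x)$. The block contains about $s^2p(x)$ positive edges, and about $1/h(x)$ known members are needed to recognize another one. The inner maximum in \eqref{eq:rate} is the cost of the strongest block that reveals too few members.

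\begin{theorem}\label{thm:upper}
Under Condition \ref{cond}, for every $\kappa\in(0,1/2]$ and $2\le s\le2n$,
\[
\sup_{\theta\in\Theta(s)}\E L(\widehat\theta,\theta)\lesssim\min\{R(s),n\}(\log n)^{14}.
\]
\end{theorem}

For the converse, let $\mathcal G(n,k_0,\lambda)$ be the following random graph on $n$ vertices. A set $K$ of $k_0$ vertices is chosen uniformly. Edges then appear independently, with probability $1/2+\lambda$ inside $K$ and $1/2$ elsewhere.

\begin{itemize}
\item[(PDS)] For each fixed $\gamma>0$ and all sequences with $k_0\lambda\le n^{1/2-\gamma}$ and $k_0=o(n)$, every randomized polynomial-time algorithm recovers $K$ with probability $o(1)$.
\item[(PC)] The same statement holds for $\lambda=1/2$.
\end{itemize}
Assumption (PC) is the search form of the planted clique conjecture. Assumption (PDS) is the planted dense subgraph recovery conjecture (Hajek et al., 2015; Chen and Xu, 2016), whose analogue for low-degree polynomials was proved by Schramm and Wein (2022). Algorithms may receive advice depending on $n$. We use this only to supply the numerical parameters of the model to polynomially many digits.

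\begin{theorem}\label{thm:lower}
Fix $\epsilon>0$ and any sequences $C$, $\kappa$ and $s$. Let $\theta'$ be a randomized polynomial-time estimator, which may know all three. If $s\le\sqrt n$ and (PC) holds, then for large $n$,
\[
\sup_{\theta\in\Theta(s)}\E L(\theta',\theta)\ge n^{-\epsilon}R(s).
\]
Under (PDS), for any $2\le s\le2n$, the same supremum is at least $n^{-\epsilon}\min\{R(s),s+\kappa n\}$.
\end{theorem}

Theorems \ref{thm:upper} and \ref{thm:lower} match up to a factor $n^{o(1)}$ whenever $s\le\sqrt n$ or $\kappa=n^{-o(1)}$. They also show that a gap needs both dependence and sparsity. Under independence, $p(x)\ge x/2\ge h(x)/2$, and hence $R(s)\le\sqrt2s$. If $s\asymp n$, then $\widehat\theta$ is nearly minimax for every copula satisfying Condition \ref{cond}.

\section{Inference for node ranking}

A basic task in node ranking is to list the nodes of high status while making few false discoveries. The quantity $R$ also governs this task, whose formulation does not involve the loss $L$.

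\subsection{Discovering high-status nodes}

\begin{theorem}\label{thm:screen}
Suppose Condition \ref{cond} holds and $\theta\in\Theta(s)$. Then $\widehat I\subseteq S$ and $\widehat J\subseteq T$ w.o.p. Further, fix sets $A$ of rows and $B$ of columns with $|A|,|B|\le s$. Put $a=\min_{i\in A}\alpha_i$, $b=\min_{j\in B}\beta_j$ and $x=\sigma(a+b)$. If
\begin{equation}\label{eq:strong}
|A||B|h(x)\ge\Lambda^5R(s),
\end{equation}
then w.o.p.\ $\widehat I\supseteq\{i:\alpha_i\ge a\}$ and $\widehat J\supseteq\{j:\beta_j\ge b\}$. For the exhaustive variant, the same holds with $s$ in place of $R(s)$.
\end{theorem}

\subsection{Limits of multiple comparison}

Let $A$ and $B$ be independent uniformly chosen $k$-subsets of $[n]$. In the \emph{two-level model}, $\pi_{ij}=x$ on $A\times B$, and all other statuses equal $-\infty$. This parameter lies in $\Theta(2k)$. By Theorem \ref{thm:screen}, exhaustive search recovers $A$ exactly if $k^2h(x)\ge2\Lambda^5k$, and Step 1 does so if $k^2h(x)\ge\Lambda^5R(2k)$.

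\begin{theorem}\label{thm:hard}
Fix $\epsilon>0$, and suppose that in the two-level model
\begin{equation}\label{eq:hard}
k\le k^2h(x)\le n^{-\epsilon}\min\{R(2k),\kappa n\}.
\end{equation}
Under (PDS), the output $\widehat A$ of any randomized polynomial-time algorithm satisfies $\Pr(|\widehat A\triangle A|\le k/2)\to0$. If $k\le n^{1/2-\epsilon}$, then (PC) suffices.
\end{theorem}

In particular, no polynomial-time procedure for discovering the members of $A$ has false discovery rate at most $0.1$ and average power at least $0.9$. By Markov's inequality, with probability at least $0.1$ such a procedure would have false discovery proportion at most $1/5$ and miss at most $k/4$ members. It would then satisfy $|\widehat A\triangle A|\le k/2$.

\section{Examples}

The Gaussian copula arises when the two latent edges are obtained by thresholding a bivariate normal vector with correlation $\rho$.

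\begin{proposition}\label{prop:gauss}
Let $C$ be the Gaussian copula with fixed correlation $\rho$.
\begin{itemize}
\item[(a)] If $\rho\le1/\sqrt2$, then $R(s)\le sn^{o(1)}$ uniformly in $\kappa$ and $s$.
\item[(b)] If $\rho>1/\sqrt2$ and $\kappa$ is fixed, then $R(s)=s^{2/(3-2\rho^2)+o(1)}$ as $s\to\infty$.
\end{itemize}
\end{proposition}

Table \ref{tab} lists some of the resulting exponents.

\begin{table}[h]
\centering
\caption{Exponent of $s$ in the minimax risk under the Gaussian copula, for fixed $\kappa$ and $s=n^c$ with $0<c\le1/2$. The last row assumes (PC).}\label{tab}
\begin{tabular}{l|ccccc}
\hline
$\rho$&$\le1/\sqrt2$&$0.8$&$0.9$&$0.95$&$1$\\\hline
All estimators&1&1&1&1&1\\
Polynomial-time estimators&1&1.16&1.45&1.67&2\\\hline
\end{tabular}
\end{table}

The gap also occurs when the negative edges are sparse.

\begin{proposition}\label{prop:clayton}
Let $C(u,v)=(u^{-\omega}+v^{-\omega}-1)^{-1/\omega}$ be the Clayton copula with fixed $\omega>0$. Then, with constants depending only on $\omega$,
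\[
R(s)\asymp s\cdot\max\{1,s\kappa\}^{(\omega-1)_+/(\omega+3)}.
\]
\end{proposition}

\section{Conclusion}

Dependence between the latent edges leaves the statistical rate of the signed $\beta$-model unchanged. In sparse networks, under the stated conjectures, it can make that rate unattainable in polynomial time. The price is given by \eqref{eq:rate}, and it arises entirely in the search for seeds. Our bounds can differ when $s>\sqrt n$ and $\kappa$ is polynomially small, and we leave that case open. It would also be of interest to allow unknown node-specific sparsity parameters, and to obtain efficient limiting distributions in the tractable regime.

\appendix
\section*{Appendix A: notations and necessary lemmas}

The lemmas below are proved in Appendix C.

\begin{lemma}\label{lem:basic}
\begin{itemize}
\item[(a)] We have $d(x,x')\asymp(x-x')^2/(\kappa+\max\{x,x'\})$, $d(x,x')\le|x-x'|$ and $d(x,0)\le h(x)$. For each $\zeta>0$, $d(x,x')\le2(x-x')^2/(\kappa+x+\zeta)+\zeta$.
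\item[(b)] For $m\le-1$, $0.73e^m\le\sigma(m)\le e^m$ and $\sigma(m-3)\le\sigma(m)/14$. Under Condition \ref{cond}, also $p(\sigma(m-3))\le p(\sigma(m))/7$.
\item[(c)] If $x>2\kappa$, then $\min\{s^2h(x),1/p(x)\}\le\sqrt2s$. Moreover, $R(s)\le\min\{s^2,2s+2\kappa s^2\}$, and $R(s')\ge(s'/s)^2R(s)$ for $s'\le s$.
\item[(d)] If $th(x)\ge\Lambda^2$, then $\tau(t)\le3\Lambda^{-1/2}tx$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:conc}
\begin{itemize}
\item[(a)] Fix $t$ positions in one row or column. Let $X$ and $\mu$ be the sums of $Z_{ij}$ and of $\pi_{ij}$ over them. Then w.o.p.
\begin{equation}\label{eq:conc}
|X-\mu|\le\mu/4+\tau(t).
\end{equation}
If instead $X$ counts positive edges and $\mu$ is the sum of $p(\pi_{ij})$, the same holds with $\tau(0)$.
\item[(b)] W.o.p., for all $I$ and $J$, with $k_1=|I|$, $k_2=|J|$ and $\mu=\sum_{I\times J}\pi_{ij}$,
\[
\Big|\sum_{I\times J}Z_{ij}-\mu\Big|\le\mu/4+\sqrt{\Lambda(k_1+k_2)k_1k_2\kappa}+2\Lambda(k_1+k_2).
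\]
\item[(c)] Fix $I$ and $J$, and let $V$ bound all row and column sums of $\kappa+p(\pi_{ij})$ on $I\times J$. Then w.o.p.\ $\|(Z-\Pi)_{I\times J}\|^2\lesssim\Lambda V+\Lambda^2$.
\end{itemize}
\end{lemma}

In the setting of Theorem \ref{thm:screen}, define
\[
\mu_I=\sum_{i\in I}\sigma(\alpha_i+b),\qquad\mu^J=\sum_{j\in J}\sigma(a+\beta_j).
\]
A set of rows $I$ is \emph{good} if $\mu_I\ge4\tau(|I|)$. A set of columns $J$ is \emph{good} if $\mu^J\ge4\tau(|J|)$.

Either version of \eqref{eq:strong} gives $|A|h(x)\ge\Lambda^5$ and $|B|h(x)\ge\Lambda^5$, because $|A|,|B|\le s\le R(s)$. In particular, by Hoeffding's inequality, w.o.p.
\begin{equation}\label{eq:split}
|A\cap U_l|\ge|A|/3,\qquad|B\cap W_l|\ge|B|/3,\qquad l=1,2.
\end{equation}

\begin{lemma}\label{lem:seed}
In the setting of Theorem \ref{thm:screen}, condition on a split satisfying \eqref{eq:split}.
\begin{itemize}
\item[(a)] If \eqref{eq:strong} holds and $\max\{|A|,|B|\}p(x)<\Lambda^2$, then w.o.p.\ $I_0$ or $J_0$ is good.
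\item[(b)] If $|A||B|h(x)\ge\Lambda^5s$, then w.o.p.\ some seed pair of the exhaustive variant has a good member.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:svd}
Suppose Condition \ref{cond} holds and $\theta\in\Theta(s)$. W.o.p., $L(\Pi^{(2)},\Pi)\lesssim\Lambda^{7/2}n$, and, if $\widehat I\subseteq S$ and $\widehat J\subseteq T$, then
$\sum_{\widehat I\times\widehat J}d(\pi^{(1)}_{ij},\pi_{ij})\lesssim\Lambda^{7/2}s$.
\end{lemma}

\begin{lemma}\label{lem:proj}
Each $F_{ij}$ is convex on $(-\infty,-1]$. For every $\theta\in\Theta$, $L(\widehat\theta,\theta)\lesssim\Lambda\{L(\widetilde\Pi,\Pi(\theta))+1\}$.
\end{lemma}

\begin{lemma}\label{lem:kernel}
Let $t\le n$, $0\le\delta\le\kappa/2$ and $0<\eta\le1/2$ satisfy $\sqrt{\Lambda t\delta^2/\kappa}+\Lambda\delta/\kappa=o(\eta)$. There is a randomized polynomial-time map from a sign $\chi\in\{-1,1\}$ to $\{0,1\}^t$ with the following properties. If $\chi$ is fair, the output has law $\Bern(\kappa)^{\otimes t}$. If $\Pr(\chi=1)=1/2+\eta$, its law is within total variation $e^{-c\Lambda}$ of $\Bern(\kappa-\delta)^{\otimes t}$.
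\end{lemma}

\section*{Appendix B: main proofs}

The proofs of Theorems \ref{thm:stat}--\ref{thm:lower} use Theorems \ref{thm:screen} and \ref{thm:hard}, whose proofs rely only on the lemmas.

\begin{proof}[\bf Proof of Theorem \ref{thm:stat}]
The upper bound is proved together with Theorem \ref{thm:upper}. For the lower bound, let $k=\lfloor s/2\rfloor$, $N=\lceil\sqrt{k\Lambda}\rceil$, $\delta=1/(10N)$, and $x_l=0.1+l\delta$ for $0\le l\le N$. Write $p_l=p(x_l)$. Since $0\le p_{l+1}-p_l\le\min\{2\delta,p_{l+1}\}$,
\[
\sum_{l<N}(\sqrt{p_{l+1}}-\sqrt{p_l})^2\le4\delta\sum_{l<N}\frac{p_{l+1}-p_l}{p_{l+1}+2\delta}\le4\delta\log\Big(1+\frac1{2\delta}\Big).
\]
The same bound holds for $q$, by reversing the order. The function $1-p-q$ is Lipschitz and at least $0.3$ on $[0.1,0.2]$, so its corresponding sum is $O(\delta)$. Hence, for some $l$, the laws of one edge at $x_l$ and at $x_{l+1}$ have squared Hellinger distance $O(\delta^2\log n)=o(1/k)$.

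Give $k$ columns the status $-1$. Give each of $k$ rows one of the two statuses for which $\pi_{ij}\in\{x_l,x_{l+1}\}$ on those columns, and set all other statuses to $-\infty$. These $2^k$ parameters lie in $\Theta(s)$. Changing one row changes the law of the data by $o(1)$ in total variation, and the two versions of that row are at loss $\gtrsim k\delta^2$ from each other. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives risk $\gtrsim k^2\delta^2\gtrsim s/\Lambda$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:upper}]
Every $i\in S$ satisfies $-\log n\le\alpha_i+\max_j\beta_j\le-1$. So $S$ can be divided into $O(\log n)$ classes within which the statuses differ by at most $1$, and likewise $T$.

Let $A$ and $B$ be two such classes. If \eqref{eq:strong} holds, then $A\times B\subseteq\widehat I\times\widehat J$ w.o.p., by Theorem \ref{thm:screen}. If it fails, then $\sum_{A\times B}h(\pi_{ij})\le e^4\Lambda^5R(s)$, because $\pi_{ij}\le e^2x$ on $A\times B$. Summing over the $O(\Lambda)$ pairs of classes, and using \eqref{eq:core} and $h(x)\le x$, we obtain w.o.p.
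\[
\sum_{(i,j)\notin\widehat I\times\widehat J}d(0,\pi_{ij})\lesssim\Lambda^6R(s).
\]
Theorem \ref{thm:screen} and Lemma \ref{lem:svd} now give $L(\Pi^{(1)},\Pi)\lesssim\Lambda^6R(s)$ and $L(\Pi^{(2)},\Pi)=o(\Lambda^4n)$.

If $\Pi^{(1)}$ is kept, the triangle inequality shows that its loss is also $O(\Lambda^4n)$. If it is discarded, its loss is $\gtrsim\Lambda^4n$, and so exceeds that of $\Pi^{(2)}$. Raising the small entries moves the matrix by at most $1$ in $L$. Therefore $L(\widetilde\Pi,\Pi)\lesssim\Lambda^6\min\{R(s),n\}$ w.o.p., and Lemma \ref{lem:proj} adds a factor $\Lambda$. The exceptional event contributes $o(1)$ to the risk, as $L\le n^2$.

For the exhaustive variant, the argument applies with $s$ in place of $R(s)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:lower}]
Let $R'=\min\{R(s),\kappa n\}$. We have $\min\{R(s),s+\kappa n\}\le s+R'$. If $s\le\sqrt n$, Lemma \ref{lem:basic}(c) also gives $R(s)\le2(s+R')$. It thus suffices to bound the risk below by $2n^{-\epsilon}(s+R')$. Theorem \ref{thm:stat} does so when $R'<n^{\epsilon/2}s$, so assume $R'\ge n^{\epsilon/2}s$. Then $s\ge n^{\epsilon/2}$ and $R'\le s^2h(\bar x)$.

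Put $\epsilon'=\epsilon/8$ and $k=\lfloor sn^{-\epsilon'}\rfloor$, and choose $x\le\bar x$ with $k^2h(x)=n^{-3\epsilon'}R'$. Lemma \ref{lem:basic}(c) gives $R(2k)\ge n^{-2\epsilon'}R(s)$, so \eqref{eq:hard} holds with $\epsilon'$. The two-level parameters lie in $\Theta(s)$, and $k\le n^{1/2-\epsilon'}$ if $s\le\sqrt n$.

Let $\widehat A$ contain the rows in which at least $k/2$ entries of $\Pi(\theta')$ are at least $x/2$. By Lemma \ref{lem:basic}(a), each row of $\widehat A\triangle A$ contributes $\gtrsim kh(x)$ to the loss. Theorem \ref{thm:hard} therefore gives risk $\gtrsim k^2h(x)=n^{-3\epsilon/8}R'$, which suffices.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:screen}]
By symmetry it is enough to treat the rows of $U_2$. Condition on the split. The seeds depend only on the entries in $U_1\times W_1$, and the candidate sets only on the rows in $U_1$. Thus every sum used to rank a column or test a row has an index set independent of its summands. By Lemma \ref{lem:conc}(a), all these sums satisfy \eqref{eq:conc} w.o.p.

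If such a sum is at least $2\tau$, then its $\mu$ is at least $4\tau/5\ge1$. Since $p(\pi_{ij})\le\pi_{ij}$, this proves $\widehat I\subseteq S$. Conversely, $\mu\ge4\tau$ forces the sum to be at least $2\tau$. Hence one good candidate set causes every $i\in U_2$ with $\alpha_i\ge a$ to be selected.

Assume now \eqref{eq:split}. We claim that a good candidate set exists if a seed set $I$ of rows is good, or if $|A|p(x)\ge\Lambda^2$. In the first case let $\mu_0=\mu_I$, and use the ranking by $\sum_{i\in I}Z_{ij}$. In the second let
\[
\mu_0=\sum_{i\in U_1}p(\sigma(\alpha_i+b))\ge\Lambda^2/3\ge4\tau(0),
\]
and use the ranking by positive edges. By \eqref{eq:conc}, columns with $\beta_j\ge b$ score at least $\mu_0/2$. By Lemma \ref{lem:basic}(b), columns with $\beta_j\le b-3$ score at most $5\mu_0/28+\mu_0/4<\mu_0/2$. So some top segment $J$ satisfies
\[
B\cap W_2\subseteq J\subseteq\{j:\beta_j>b-3\}.
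\]
Then $\mu^J\gtrsim|J|x$ and $|J|h(x)\ge\Lambda^5/3$, so $J$ is good by Lemma \ref{lem:basic}(d). This proves the claim.

If $|B|p(x)\ge\Lambda^2$, every row with $\alpha_i\ge a$ is selected through its number of positive edges. If $|A|p(x)\ge\Lambda^2$, the claim applies. Otherwise Lemma \ref{lem:seed}(a) shows that either $J_0$ is a good candidate set, or $I_0$ is good and the claim applies. For the exhaustive variant, use Lemma \ref{lem:seed}(b) instead.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:hard}]
We turn an algorithm for the two-level model into one that recovers $K$ from $\mathcal G(n,k_0,\lambda)$.

\emph{Parameters.} By \eqref{eq:hard}, $R:=R(2k)\ge n^\epsilon k$. By Lemma \ref{lem:basic}(c), there is therefore $x_0\le2\kappa$ with $4k^2h(x_0)\ge R$ and $p(x_0)\le1/R$. Hence $h(x)\le4n^{-\epsilon}h(x_0)$, so $x<x_0$ and $h(x)\asymp x^2/\kappa$. Write $p=p(x)$ and $h=h(x)$. Together with \eqref{eq:hard}, these facts give
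\begin{equation}\label{eq:par}
\frac x\kappa\lesssim n^{-\epsilon/2}\min\Big\{1,\frac{\sqrt n}k\Big\},\qquad k^2hp\le n^{-\epsilon},\qquad n^\epsilon\lesssim\frac1h\le k\le n^{1-\epsilon}.
\end{equation}
For a pair in $A\times B$, \eqref{eq:pq} gives
\[
\Pr(y_{ij}=-1\mid y_{ij}\ne1)=\kappa-\delta,\qquad\delta=\frac{(1+\kappa)(x-p)}{1-p}\in[0,2x].
\]
Outside $A\times B$, an entry is $-1$ with probability $\kappa$ and $0$ otherwise.

Let $m=\lceil n^{1/2-\epsilon/4}\rceil$, $k_0=\max\{m,8k\}$ and $\lambda=m/(2k_0)$. These parameters are covered by (PDS), and $\lambda=1/2$ if $k\le n^{1/2-\epsilon}$. By \eqref{eq:par}, $\delta/\kappa=o(\lambda)$ and $k\lambda^2\gtrsim n^{\epsilon/2}$.

Divide the vertices of the input graph into four fixed ordered sets $V_1,\dots,V_4$ of sizes $n/4+O(1)$, with $|V_3|$ odd. With probability $1-o(1)$, each contains at least $k_0/8\ge k$ vertices of $K$. Condition on such a $K$.

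For $v\in V_1\cup V_2$, let $\chi_v=1$ if $v$ is adjacent to a majority of $V_3$, and $\chi_v=-1$ otherwise. This sign is fair if $v\notin K$. If $v\in K$, it equals $1$ with probability $1/2+\eta$, where $\eta$ can be computed from $|K\cap V_3|$. To estimate $\eta$, raise the probabilities of the edges from $v$ to $K\cap V_3$ from $1/2$ to $1/2+\lambda$, one at a time. Each step adds $\lambda$ times the probability that the other edges are tied. Their sum has variance $\asymp n$ and mean within $k_0\lambda=o(\sqrt n)$ of the tie. By the local limit theorem for independent Bernoulli variables, a tie has probability $\asymp n^{-1/2}$. Thus $\eta\asymp k_0\lambda/\sqrt n\asymp n^{-\epsilon/4}$.

\emph{Construction.} Draw a bipartite graph $H$ on $k+k$ new vertices, with independent edges of probability $p$. Its $t_1$ non-isolated rows and $t_2$ non-isolated columns are called \emph{revealed}. W.o.p.\ $t_1,t_2\lesssim k^2p+\Lambda$. By \eqref{eq:par}, we then have $t_l=o(k)$ and
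\[
\sqrt{\Lambda t_l\delta^2/\kappa}+\Lambda\delta/\kappa\lesssim\Lambda n^{-\epsilon/2}=o(\eta),\qquad l=1,2,
\]
so Lemma \ref{lem:kernel} applies. Let $V_l'$ be the shortest initial segment of $V_l$ that contains $k-t_l$ vertices of $K$. Suppose for now that $|V_1'|$, $|V_2'|$ and $|K\cap V_3|$ are known.

Form an $n\times n$ array. Its rows are the revealed rows, the vertices of $V_1'$, and filler rows. Its columns are the revealed columns, the vertices of $V_2'$, and filler columns. Put $+1$ at the edges of $H$. Every other entry is $-1$ or $0$, and the entries equal to $-1$ are chosen as follows, using independent randomization.
\begin{enumerate}
\item Between a revealed row and a revealed column, use probability $\kappa-\delta$.
\item Between $u\in V_1'$ and $v\in V_2'$, use probability $\kappa-(\delta/\lambda)(G_{uv}-1/2)$, where $G_{uv}$ indicates an edge of the input graph. This lies in $[0,1]$. Its mean is $\kappa-\delta$ if $u,v\in K$, and $\kappa$ otherwise.
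\item For $v\in V_2'$, generate its $t_1$ entries in the revealed rows from $\chi_v$, by Lemma \ref{lem:kernel}. For $u\in V_1'$, generate its $t_2$ entries in the revealed columns from $\chi_u$ in the same way.
\item In a filler row or column, use probability $\kappa$.
\end{enumerate}
Let $A$ consist of the revealed rows and $K\cap V_1'$, and define $B$ likewise. Both have size $k$. Identify the isolated vertices of $H$ with $K\cap V_1'$ and $K\cap V_2'$. The operations above use disjoint sets of input edges, so they are independent given $K$ and $H$. Up to total variation $o(1)$, the array therefore has the conditional law of the two-level model given that its positive edges form $H$, and $H$ itself has the correct law.

Permute the rows and columns independently and uniformly, and erase the diagonal. The result, jointly with $(A,B)$, is within total variation $o(1)$ of the two-level model.

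\emph{Recovery.} Run the algorithm, and suppose $|\widehat A\triangle A|\le k/2$. Then $D=\widehat A\cap V_1'$ has at most $3k/2$ vertices, of which at least $k/2-t_1\ge k/4$ lie in $K$. No edge at $V_4$ has been used so far. Since $k\lambda^2\gtrsim n^{\epsilon/2}$, Hoeffding's inequality shows that w.o.p.\ $K_4=K\cap V_4$ is exactly the set of vertices of $V_4$ with more than $|D|/2+\lambda k/8$ neighbors in $D$. Similarly, w.o.p.\ $K\setminus V_4$ is exactly the set of vertices outside $V_4$ with more than $(1+\lambda)|K_4|/2$ neighbors in $K_4$. This recovers $K$.

Finally, run this procedure for all $O(n^3)$ values of the three unknown integers. Among the outputs of size $k_0$, return one spanning the most edges. A $k_0$-set that omits $j\ge1$ vertices of $K$ spans at least as many edges as $K$ with probability at most $\exp(-c\lambda^2jk_0)$, by Hoeffding's inequality. There are at most $n^{2j}$ such sets. So w.o.p.\ $K$ is the unique densest $k_0$-set, and it is returned whenever it is among the outputs.

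We have recovered $K$ in polynomial time with probability at least $\Pr(|\widehat A\triangle A|\le k/2)-o(1)$. The theorem follows.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop:gauss}]
If $\rho\le0$, then $p(x)\ge x/2$ and $R(s)\le\sqrt2s$. If $\rho=1$, then $p(\kappa/2)=0$, so $R(s)\asymp s^2$ for fixed $\kappa$. Let $0<\rho<1$, and put $t=\Phi^{-1}(1-x)$ and $u=\Phi^{-1}(1-\kappa(1-x))$, where $\Phi$ is the standard normal distribution function. Both are nonnegative, and
\[
p(x)=\int_t^\infty\Phi\Big(\frac{u-\rho w}{\sqrt{1-\rho^2}}\Big)\,d\Phi(w).
\]
Bound the integrand by its value at $t$ for an upper bound, and restrict to $[t,t+1]$ for a lower bound. The normal tail estimates give, with constants depending on $\rho$,
\begin{equation}\label{eq:gauss}
\log p(x)=\log x-\frac{(\rho t-u)_+^2}{2(1-\rho^2)}+O(1+t+u).
\end{equation}
They also give $\log x=-t^2/2+O(1+t)$ and $\log\kappa=-u^2/2+O(1+u)$.

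(a) Values $x<1/n$ and $x>2\kappa$ contribute $O(s)$ to \eqref{eq:rate}. For the remaining values, $t,u=O(\sqrt{\log n})$. If $\rho t\le u$, then $p(x)\ge n^{-o(1)}x$. If $\rho t>u$, then
\[
\frac{(\rho t-u)^2}{1-\rho^2}\le\frac{\rho^2}{1-\rho^2}(t-u)^2\le t^2-u^2,
\]
so $p(x)\ge n^{-o(1)}x^2/\kappa$. In both cases $p(x)\ge n^{-o(1)}h(x)$. Hence $\min\{s^2h(x),1/p(x)\}\le s\sqrt{h(x)/p(x)}\le sn^{o(1)}$.

(b) Now $u$ is bounded. As $x\to0$, \eqref{eq:gauss} gives $p(x)=x^{\nu+o(1)}$ with $\nu=1/(1-\rho^2)>2$, while $h(x)=x^{2+o(1)}$. The two monotone terms in \eqref{eq:rate} cross at $x=s^{-2/(\nu+2)+o(1)}$, where they equal $s^{2\nu/(\nu+2)+o(1)}$. Finally, $2\nu/(\nu+2)=2/(3-2\rho^2)>1$.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop:clayton}]
With $v=\kappa(1-x)\le1/2$,
\[
p(x)=x\big[1-\{1+x^\omega(v^{-\omega}-1)\}^{-1/\omega}\big]\asymp x\min\{1,(x/\kappa)^\omega\}.
\]
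So values $x\ge\kappa/2$ contribute $O(s)$ to \eqref{eq:rate}. For $x=\kappa z$ with $z\le1/2$, the inner minimum is $\asymp s\min\{s\kappa z^2,(s\kappa)^{-1}z^{-1-\omega}\}$. This is $O(s)$ if $s\kappa\le1$. Otherwise its maximum is attained at $z\asymp(s\kappa)^{-2/(\omega+3)}$, and is $\asymp s(s\kappa)^{(\omega-1)/(\omega+3)}$.
\end{proof}

\section*{Appendix C: proof of lemmas}

\begin{proof}[\bf Proof of Lemma \ref{lem:basic}]
(a) Write $d(x,x')=(x-x')^2/(\sqrt{\kappa+x}+\sqrt{\kappa+x'})^2$. The denominator lies between $\kappa+\max\{x,x'\}$ and four times this quantity, which gives the first three claims. It gives the last one when $\kappa+x\ge\zeta$. When $\kappa+x<\zeta$, use $d(x,x')\le|x-x'|\le(x-x')^2/\zeta+\zeta$.

(b) Use $1/(1+e^{-1})>0.73$ and $e^{-3}/0.73<1/14$, and then Condition \ref{cond}.

(c) If $x>2\kappa$, then $p(x)\ge x/2\ge h(x)/2$, and a minimum is at most the geometric mean. If $x\le2\kappa$, then $h(x)\le2\kappa$. The other claims follow directly from \eqref{eq:rate}.

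(d) Since $h(x)\le\min\{x,x^2/\kappa\}$, we have $tx\ge\Lambda^2$ and $tx\ge\Lambda\sqrt{t\kappa}$.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:conc}]
For $i\ne j$, the variables $Z_{ij}-\pi_{ij}$ are independent, centered and bounded by $2$. Their variances are at most $\kappa+p(\pi_{ij})\le\kappa+\pi_{ij}$.

In (a), a diagonal position shifts the mean by at most $1$. Bernstein's inequality gives $|X-\mu|\le\sqrt{\Lambda(t\kappa+\mu)}+\Lambda$ w.o.p., and $\sqrt{\Lambda\mu}\le\mu/4+\Lambda$. For counts of positive edges, the variance is at most $\mu$.

For (b), use the same argument with $\Lambda(k_1+k_2)$ in place of $\Lambda$. Then take a union bound over the at most $n^{k_1+k_2}$ rectangles of each size.

For (c), let $E$ be the off-diagonal part of $(Z-\Pi)_{I\times J}$. The matrix Bernstein inequality (Tropp, 2012, Theorem 1.6) gives $\Pr(\|E\|\ge u)\le2n\exp\{-u^2/(2V+4u/3)\}$. Take $u=\sqrt{\Lambda V}+\Lambda$. The diagonal part has norm at most $1$.
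\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:seed}]
(a) Write $k_1=|A|$ and $k_2=|B|$. By \eqref{eq:strong}, $s^2h(x)>R(s)$, so \eqref{eq:rate} gives $1/p(x)\le R(s)<s^2h(x)$. By continuity there is $x_*\in(0,x)$ such that $h_*=h(x_*)$ and $p_*=p(x_*)$ satisfy $s^2h_*p_*=1$. Then $R(s)\ge1/p_*$. Also $x_*\ge1/s$, because $h_*,p_*\le x_*$.

Call a positive edge \emph{weak} if $\pi_{ij}\le x_*$. By \eqref{eq:core} and Condition \ref{cond}, the expected number of weak edges is at most
\[
s^2p_*+2sp_*/x_*\le3s^2p_*=3/h_*.
\]
By Bernstein's inequality, w.o.p.\ there are at most $\Lambda/h_*$ of them.

Let $t_0=\lceil k_1k_2p(x)/\Lambda^3\rceil$. By \eqref{eq:strong} and Condition \ref{cond},
\begin{equation}\label{eq:t0}
k_1k_2p(x)\ge\frac{\Lambda^5p(x)}{p_*h(x)}\ge\frac{\Lambda^5x}{2x_*h(x)}\ge\Lambda^5.
\end{equation}
The hypothesis on $p(x)$ then gives $t_0\le2\min\{k_1,k_2\}/\Lambda$.

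Suppose the positive edges in $(A\cap U_1)\times(B\cap W_1)$ contain no matching of size $t_0$. Deleting the endpoints of a maximal matching then leaves at least $k_1k_2/16$ off-diagonal pairs, none of which is positive. This has probability at most
\[
(n+1)^{2t_0}\exp\{-k_1k_2p(x)/16\}\le e^{-\Lambda}.
\]
So w.o.p.\ a matching of size $t_0$ exists there. The matching of Step 1 is maximal, and hence covers an endpoint of each of these $t_0$ edges. It follows that $|I_0\cap A|\ge t_0/2$ or $|J_0\cap B|\ge t_0/2$. Put $t=|I_0|=|J_0|$, and consider two cases.

If $t\le\Lambda^2/h_*$, then $\tau(t)\le3\Lambda^{3/2}(\kappa+x_*)/x_*$. On the other hand, by \eqref{eq:t0},
\[
\max\{\mu_{I_0},\mu^{J_0}\}\ge\frac{t_0x}2\ge\frac{\Lambda^2x^2}{4x_*h(x)}=\frac{\Lambda^2(\kappa+x)}{4x_*}\ge4\tau(t).
\]

If $t>\Lambda^2/h_*$, then at least $t/2$ edges of the matching are not weak. Each such edge $(i,j)$ satisfies
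\[
(\alpha_i+b)+(a+\beta_j)=(\alpha_i+\beta_j)+(a+b)\ge2\sigma^{-1}(x_*),
\]
so $\sigma(\alpha_i+b)\ge x_*$ or $\sigma(a+\beta_j)\ge x_*$. Hence $\max\{\mu_{I_0},\mu^{J_0}\}\ge tx_*/4$, which exceeds $4\tau(t)$ by Lemma \ref{lem:basic}(d).

(b) Now let $k_1=|A\cap U_1|$ and $k_2=|B\cap W_1|$, and let $(I,J)$ be the seed pair of these sizes. We have $k_1k_2h(x)\gtrsim\Lambda^5(k_1+k_2)$, so the last two terms in Lemma \ref{lem:conc}(b) are $o(k_1k_2x)$. Comparing $I\times J$ with $(A\cap U_1)\times(B\cap W_1)$ gives $\sum_{I\times J}\pi_{ij}\ge k_1k_2x/2$. By Lemma \ref{lem:basic}(b),
\[
\mu_I\,\mu^J\ge\frac x2\sum_{I\times J}\pi_{ij}\ge\frac{k_1k_2x^2}4.
\]
Thus $\mu_I\ge k_1x/2$ or $\mu^J\ge k_2x/2$. Since $\min\{k_1,k_2\}h(x)\ge\Lambda^5/3$, Lemma \ref{lem:basic}(d) shows that $I$ or $J$ is good.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:svd}]
We prove the bound for $\Pi^{(1)}$. The bound for $\Pi^{(2)}$ follows by replacing $S$ and $T$ by $[n]$, and $s$ by $n$.

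Let $D_i=\sum_jp(\pi_{ij})$. By Lemma \ref{lem:conc}(a), w.o.p.\ each row in the bottom group has $D_i\le14\Lambda$, and each row in a group $[N,2N)$ with $N\ge8\Lambda$ has $3N/5\le D_i\le10N/3$. Enlarge each group to the deterministic set of all $i\in S$ that satisfy the corresponding inequality. Since $50/9<7$, Lemma \ref{lem:basic}(b) shows that the statuses within an enlarged group differ by less than $3$, except in the bottom group. Do the same for the columns.

Fix nonempty enlarged groups $I$ and $J$. Put $\zeta=1/\min\{|I|,|J|\}$ and $v=\kappa+\zeta+\min_{I\times J}\pi_{ij}$, so that $sv\ge1$. We claim that every row sum of $\kappa+p(\pi_{ij})$ on $I\times J$ is $O(\Lambda sv)$.
\begin{itemize}
\item If $I$ is the bottom group, the sum is at most $s\kappa+14\Lambda$.
\item If neither group is the bottom group, then $\pi_{ij}\lesssim\min_{I\times J}\pi_{ij}$ throughout the block.
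\item If only $J$ is the bottom group, then by \eqref{eq:pq},
$\pi_{ij}\lesssim|I|^{-1}\sum_{i'\in I}\pi_{i'j}\le\kappa+14\Lambda/|I|$.
\end{itemize}
This proves the claim, and the column sums are treated symmetrically. By Lemma \ref{lem:conc}(c), w.o.p.\ $\|Z-\Pi\|^2\lesssim\Lambda^2sv$ on $I\times J$. The same bound then holds on every submatrix, including the block used by the algorithm.

For $m\le-1$, $|\sigma(m)-\sum_{l=1}^r(-1)^{l-1}e^{lm}|\le e^{-r}\le n^{-2}$. So on this block, $\Pi$ is within Frobenius distance $1$ of a matrix $\Pi_r$ of rank at most $r$. The truncated decomposition differs from $\Pi_r$ by a matrix of rank at most $2r$ and norm at most $2\|Z-\Pi_r\|$. Its squared Frobenius error is therefore $O(r\Lambda^2sv)$, and clipping does not increase it. By Lemma \ref{lem:basic}(a), the loss on the block is
\[
\lesssim r\Lambda^2s+|I||J|\zeta\lesssim\Lambda^{5/2}s.
\]
There are $O(\Lambda)$ blocks, which completes the proof.
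\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:proj}]
We drop the indices. The first term of $F$ is convex. The second equals $g((\sigma(m)-\widetilde\pi)_+)$, where $g(u)=u^2/(\kappa+\widetilde\pi+u)$ is convex and increasing on $[0,\infty)$. It is convex because $\sigma$ is convex on $(-\infty,0]$.

If $m\ge\widetilde m$, then $F(m)\asymp d(\sigma(m),\widetilde\pi)$ by Lemma \ref{lem:basic}(a). If $m<\widetilde m$, then $\widetilde\pi-\sigma(m)\asymp\widetilde\pi\min\{1,\widetilde m-m\}$, since the slope of $\log\sigma$ lies in $[0.73,1]$. In this case $d(\sigma(m),\widetilde\pi)\asymp h(\widetilde\pi)\min\{1,\widetilde m-m\}^2$. Therefore
\[
d(\sigma(m),\widetilde\pi)\lesssim F(m)\lesssim\Lambda\,d(\sigma(m),\widetilde\pi),\qquad-4\log n\le m\le-1.
\]
Obtain $\theta^\circ$ from $\theta$ by raising each coordinate to at least $-2\log n$. It is feasible, and $L(\theta^\circ,\theta)\le1$, because every altered entry of $\Pi$ stays below $n^{-2}$. Comparing the objective at $\widehat\theta$ and at $\theta^\circ$ gives
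\[
L(\Pi(\widehat\theta),\widetilde\Pi)\lesssim\Lambda L(\Pi(\theta^\circ),\widetilde\Pi)+1.
\]
The triangle inequality for $\sqrt L$ finishes the proof.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:kernel}]
Let $Q_0=\Bern(\kappa)^{\otimes t}$, $Q_1=\Bern(\kappa-\delta)^{\otimes t}$ and $\ell=dQ_1/dQ_0$, and let $X$ be the number of ones. A Taylor expansion gives
\[
\log\ell=-\frac{\delta(X-t\kappa)}{\kappa(1-\kappa)}+O\Big(\frac{X\delta^2}{\kappa^2}+t\delta^2\Big).
\]
Under either law, w.o.p.\ $|X-t\kappa|\le\sqrt{\Lambda t\kappa}+\Lambda+t\delta$, and then $|\log\ell|=o(\eta)$. So the event $\mathcal B=\{|\ell-1|>\eta\}$ has probability at most $e^{-c\Lambda}$ under both laws.

Let $f=(\ell-1)1_{\mathcal B^c}$ and $\bar f=f-\E_{Q_0}f$, so that $|\bar f|\le2\eta$. Given $\chi$, sample from the law with density $1+\chi\bar f/(2\eta)$ with respect to $Q_0$. This takes polynomial time, since the density depends only on $X$.

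If $\chi$ is fair, the output has law $Q_0$. If $\E\chi=2\eta$, it has density $1+\bar f$. As $\E_{Q_0}(\ell-1)=0$, its total variation distance from $Q_1$ is at most $\E_{Q_0}|\ell-1|1_{\mathcal B}\le Q_0(\mathcal B)+Q_1(\mathcal B)$.
\end{proof}

\section*{References}
\begingroup\small\parindent0pt\parskip3pt

Alon, N., Krivelevich, M., and Sudakov, B. (1998). Finding a large hidden clique in a random graph. \emph{Random Structures \& Algorithms}, 13.

Berthet, Q. and Rigollet, P. (2013). Complexity theoretic lower bounds for sparse principal component detection. \emph{Conference on Learning Theory}.

Brennan, M., Bresler, G., and Huleihel, W. (2018). Reducibility and computational lower bounds for problems with planted sparse structure. \emph{Conference on Learning Theory}.

Brennan, M., Bresler, G., and Huleihel, W. (2019). Universality of computational lower bounds for submatrix detection. \emph{Conference on Learning Theory}.

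Butucea, C. and Ingster, Y. I. (2013). Detection of a sparse submatrix of a high-dimensional noisy matrix. \emph{Bernoulli}, 19.

Cai, T. T., Liang, T., and Rakhlin, A. (2017). Computational and statistical boundaries for submatrix localization in a large noisy matrix. \emph{Annals of Statistics}, 45.

Chatterjee, S., Diaconis, P., and Sly, A. (2011). Random graphs with a given degree sequence. \emph{Annals of Applied Probability}, 21.

Chen, M., Kato, K., and Leng, C. (2021). Analysis of networks via the sparse $\beta$-model. \emph{Journal of the Royal Statistical Society, Series B}, 83.

Chen, Y. and Xu, J. (2016). Statistical-computational tradeoffs in planted problems and submatrix localization with a growing number of clusters and submatrices. \emph{Journal of Machine Learning Research}, 17.

Feng, Q., Jin, J., Tian, Y., and Yan, T. (2026). Subgraph counting estimation for the $\beta$-model in sparse networks. arXiv:2607.05273.

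Hajek, B., Wu, Y., and Xu, J. (2015). Computational lower bounds for community detection on random graphs. \emph{Conference on Learning Theory}.

Leskovec, J., Huttenlocher, D., and Kleinberg, J. (2010). Signed networks in social media. \emph{SIGCHI Conference on Human Factors in Computing Systems}.

Ma, Z. and Wu, Y. (2015). Computational barriers in minimax submatrix detection. \emph{Annals of Statistics}, 43.

Nelsen, R. B. (2006). \emph{An Introduction to Copulas}. Springer, second edition.

Schramm, T. and Wein, A. S. (2022). Computational barriers to estimation from low-degree polynomials. \emph{Annals of Statistics}, 50.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics}, 12.

Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

Yan, T., Leng, C., and Zhu, J. (2016). Asymptotics in directed exponential random graph models with an increasing bi-degree sequence. \emph{Annals of Statistics}, 44.

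Zhang, H. and Wang, J. (2022). Efficient estimation and inference for the signed $\beta$-model in directed signed networks. arXiv:2208.00137.

\endgroup
\end{document}
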